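# On the limits of curve-by-curve smoothing in functional covariance estimation and linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much can be achieved by smoothing each noisy curve and then treating the results as exact data. There are $n$ curves in a periodic Sobolev space of order $m\ge2$, with bounded fourth moments, observed with Gaussian error at $J$ equally spaced points. Over all smoothers, linear or not, the minimax squared Hilbert–Schmidt risk of the resulting sample covariance has order $n^{-1}+J^{-4m/(2m+1)}$. This is the rate that Li and Hsing obtained for periodic splines, whereas unrestricted estimators attain $n^{-1}+J^{-2m}$. The exact constant is found when $J\to\infty$ and the term in $J$ dominates. If smoothers of linear growth share a $B$-bit tuning parameter computed from the whole sample, the order is $n^{-1}+J^{-2m}+(B+J^{2/(2m+1)})^{-2m}$. For linear regression with a Sobolev-norm penalty, the term in $J$ of the prediction error can be reduced to $J^{-1}$. No nonrandom smoother of linear growth brings the worst-case error below order $(J\log^3n)^{-1}$ when the penalty parameter is nonrandom and at least $n^{-1/2}\log n$.

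*AMS subject classification:* 62G08; 62G20; 62R10

*Keywords:* Functional data analysis; Minimax lower bound; Periodic spline; Presmoothing

## 1. Introduction

Functional data are rarely recorded as functions. Typically one observes

$$Z_{i,j}=X_i(t_j)+\varsigma_{i,j},\qquad 1\le i\le n,\quad 1\le j\le J,\tag{1}$$

where the $X_i$ are random curves and the $\varsigma_{i,j}$ are measurement errors. A common practice, described in Ramsay and Silverman [11], is to convert each record into a curve and then apply a method designed for complete curves.

Li and Hsing [8] analyzed this practice for periodic curves with $m$ derivatives, using a periodic spline in the first stage. With the best smoothing parameter, their Theorem 4 bounds the mean squared error of the sample covariance operator of the smoothed curves by a multiple of

$$n^{-1}+J^{-4m/(2m+1)}.\tag{2}$$

From this they derived, in their Theorem 5, the prediction rate $n^{-1/2}+J^{-m/(m+1)}$ for penalized linear regression. The terms in $J$ could be due to the proof, to the spline, or to the two-stage approach itself. The goal of this paper is to decide which.

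Earlier work treats either particular smoothers or unrestricted estimators. In the first group, Hall et al. [7] and Zhang and Chen [15] give sufficient conditions for presmoothing to be negligible, Carroll et al. [3] study its effect on classification, and Sphabmixay [12] obtains rates for regression on reconstructed curves. In the second group, Cai and Yuan [2] and Berger and Holzmann [1] find minimax rates on a common grid for the mean and for the covariance kernel, respectively. For regression, Crambes et al. [4] correct the sample covariance for the noise. Yan and Yao [14] note that the uncorrected criterion has a bias of order $1/J$, and attain minimax rates under random designs by pooling.

Lower bounds for unrestricted estimators cannot answer our question. A smoother may be one-to-one, and then it loses no information. The loss arises only because its output is treated as exact. We are not aware of an earlier lower bound that measures this loss for all smoothers.

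We show that (2) is the minimax rate over all measurable smoothers, and we identify the constant when $J\to\infty$ and the second term dominates. In that regime, with $m=2$, the suitably tuned spline of [8] is asymptotically within a factor 1.13 of the best smoother. The reason for the lower bound is as follows. To reproduce the covariance between the level of a curve and a high-frequency coefficient, a smoother must respond to coefficients far below the noise level. It must therefore transmit noise, which accumulates on the diagonal of the sample covariance.

In practice the curves are not smoothed in isolation; in [8] they share a smoothing parameter chosen by REML. For smoothers of at most linear growth, we determine the rate for every amount of shared information. The rate improves only when the number of shared bits is large enough to encode the covariance operator itself to the improved accuracy. Finally, for nonrandom smoothers of linear growth and a nonrandom Sobolev-norm penalty that is not too small, we show that the best term in $J$ for regression is $J^{-1}$, up to a logarithmic factor.

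Section 2 contains the assumptions and main results. Section 3 discusses smoothing parameter selection and the efficiency of the spline. The proofs, with the lemmas that they need, are in Section 4.

## 2. Assumptions and main results

### 2.1. Model assumptions and two-stage estimators

Fix an integer $m\ge2$ and known constants $a,b,\sigma>0$. Let $W^m_{2,\mathrm{per}}$ be the periodic Sobolev space of order $m$ on $[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The Euclidean, Hilbert–Schmidt and operator norms are $|\cdot|$, $\|\cdot\|_{\mathcal H}$ and $\|\cdot\|_{\rm op}$.

Let $\mathcal P$ be the set of laws of zero-mean processes $X\in W^m_{2,\mathrm{per}}$ such that

$$E\|X\|^4\le a^4,\qquad E\|X^{(m)}\|^4\le b^4,$$

and let $T=E(X\otimes X)$. In (1), assume that $J\ge3$, that $t_j=(2j-1)/(2J)$, and that the $X_i$ are independent copies of $X$. The $\varsigma_{i,j}$ are independent $N(0,\sigma^2)$ variables, independent of the curves. Put $\mathbf Z_i=(Z_{i,1},\dots,Z_{i,J})^T$, $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)$ and $\epsilon=\sigma/\sqrt J$.

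A *smoother* is any measurable map $\Psi:\mathbb R^J\to L^2[0,1]$. It may depend on $n$, $J$ and the constants of the model. Thresholding rules and splines cross-validated separately for each curve are examples. Define

$$\tilde T_\Psi=\frac1n\sum_{i=1}^n\Psi(\mathbf Z_i)\otimes\Psi(\mathbf Z_i),\qquad
\mathcal R(n,J)=\inf_\Psi\sup_{\mathcal P}E\|\tilde T_\Psi-T\|_{\mathcal H}^2 .$$

Fix $C_0\ge1$ and let $|\mathbf z|_J^2=J^{-1}\sum_jz_j^2$. A smoother is *stable* if it has linear growth in the sense that

$$\|\Psi(\mathbf z)\|\le C_0(1+|\mathbf z|_J)\quad\text{for all }\mathbf z.$$

No continuity is required. For an integer $B\ge0$, a *$B$-bit procedure* consists of a list of at most $2^B$ stable smoothers $\Psi_s$ and a measurable selection rule $\hat s(\mathbf Z)$. Let $\mathcal R_B(n,J)$ be the infimum of $\sup_{\mathcal P}E\|\tilde T_{\Psi_{\hat s}}-T\|^2_{\mathcal H}$ over these procedures.

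We use the real Fourier basis $\phi_0=1$, $\phi_{2l-1}(t)=\sqrt2\cos(2\pi lt)$, $\phi_{2l}(t)=\sqrt2\sin(2\pi lt)$. With $\omega_k=(2\pi\lceil k/2\rceil)^m$, we have $\|x^{(m)}\|^2=\sum_k\omega_k^2\langle x,\phi_k\rangle^2$. For $D=2\lfloor(J-1)/2\rfloor$, the functions $\phi_0,\dots,\phi_D$ are also orthonormal on the grid. Let $\Pi_J$ be the projection onto their span, and put

$$\langle\mathbf z,\phi_k\rangle_J=\frac1J\sum_{j=1}^Jz_j\phi_k(t_j),\qquad U\mathbf z=\sum_{k=0}^D\langle\mathbf z,\phi_k\rangle_J\,\phi_k .$$

The spline of [8] is $S_\rho U$, where $S_\rho\phi_k=(1+\rho\omega_k^2)^{-1}\phi_k$.

### 2.2. Theoretical results

Let $c_m=\int_0^1(1-x^m)^4\,dx$, and define

$$K=\left(\frac{4ma^2b^2J^2}{\pi^{2m}c_m\sigma^4}\right)^{1/(2m+1)},\qquad r(L)=2(2m+1)a^2b^2(\pi L)^{-2m}.\tag{3}$$

Thus $r(K)$ is an explicit constant times $J^{-4m/(2m+1)}$. The constants implicit in $\asymp$ depend only on $m,a,b,\sigma$ and $C_0$.

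**Theorem 1.** *For all $n\ge1$ and $J\ge3$,*

$$\mathcal R(n,J)\asymp n^{-1}+J^{-4m/(2m+1)}.$$

*If $J\to\infty$ and $nJ^{-4m/(2m+1)}\to\infty$, then $\mathcal R(n,J)\sim r(K)$. This value is attained by the linear smoother $SU$, where $S\phi_k=w_k\phi_k$ and*

$$w_k=1\ \text{ for }k\le\sqrt K,\qquad w_k=\{1-(k/K)^m\}_+\ \text{ for }k>\sqrt K.\tag{4}$$

Hence no smoother improves the rate (2) uniformly over $\mathcal P$. The second part of Theorem 4 in [8] gives $n^{-1}+J^{-8m/(4m+1)}$ for curves with $2m$ derivatives. By Theorem 1 with $2m$ in place of $m$, that rate is sharp as well.

The weights (4) have the shape found by Pinsker [10] for estimating one function. The cutoff $K\asymp J^{2/(2m+1)}$, however, has the order of the square of his.

**Theorem 2.** *For all $n\ge1$, $J\ge3$ and $B\ge0$,*

$$\mathcal R_B(n,J)\asymp n^{-1}+J^{-2m}+\big(B+J^{2/(2m+1)}\big)^{-2m}.$$

*If $J\to\infty$, $nJ^{-4m/(2m+1)}\to\infty$ and $B=o(J^{2/(2m+1)})$, then $\mathcal R_B(n,J)\sim r(K)$. The minimax risk over all estimators based on $\mathbf Z$ has order $n^{-1}+J^{-2m}$.*

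Thus $o(K)$ shared bits do not even change the constant. An unrestricted estimator attains the rate $n^{-1}$ once $J$ has order $n^{1/(2m)}$. Curve-by-curve smoothing needs order $n^{1/2+1/(4m)}$, which exceeds $\sqrt n$ however large $m$ is. For $J$ strictly between these two orders, a procedure with stable smoothers needs order $n^{1/(2m)}$ bits to attain $n^{-1}$, and that many suffice.

Now consider the regression model $Y_i=\langle X_i,f\rangle+e_i$. The $e_i$ are independent $N(0,\sigma_e^2)$ variables, independent of the curves and the measurement errors. Put $\|g\|_T^2=\langle g,Tg\rangle$ and $\|g\|_m^2=\|g\|^2+\|g^{(m)}\|^2$. Let $\hat f_{\lambda,\Psi}$ minimize

$$\frac1n\sum_{i=1}^n\{Y_i-\langle\Psi(\mathbf Z_i),g\rangle\}^2+\lambda\|g\|_m^2\tag{5}$$

over $g\in W^m_{2,\mathrm{per}}$. The penalty in [8] is $\lambda\|g^{(m)}\|^2$. As in [4], we also penalize its null space, so that the estimator always exists. Constants below may also depend on $\sigma_e$.

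**Theorem 3.** (i) *If $\lambda\ge n^{-1/2}+J^{-1}$ is nonrandom, then, uniformly over $\mathcal P$ and $\|f\|_m\le1$,*

$$E\big(\|\hat f_{\lambda,U}-f\|_T^2\mid\mathbf Z\big)=O_p(\lambda).$$

(ii) *There are constants $c,C>0$ with the following property. Let $n,J\ge3$, let $\Psi$ be any stable smoother, and let $\lambda\ge n^{-1/2}\log n$ be nonrandom. Then, for $f=\phi_0$ and some law in $\mathcal P$,*

$$E\big(\|\hat f_{\lambda,\Psi}-f\|_T^2\mid\mathbf Z\big)\ge\frac{c}{J\log^3(e+1/\lambda)}$$

*with probability at least $1-C/\log n$.*

Part (i) is elementary, and raises the exponent of $J$ from $m/(m+1)$ to 1. Attenuation of order $1/J$ is familiar for linear reconstructions. Part (ii) shows that nonlinear stable smoothers can reduce it by at most a logarithmic factor.

We do not know the correct power of that logarithm, and part (ii) does not cover data-driven choices of $\Psi$ or $\lambda$. We also do not know whether stability can be dropped in Theorem 2. All the lower bounds concern the class $\mathcal P$; the laws used to prove them are not Gaussian.

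## 3. Smoothing parameter selection and the efficiency of the spline

### 3.1. Smoothing parameter selection

Theorem 2 covers every data-driven choice of a common $\rho\in[0,\infty]$, including REML and GCV. Indeed, $S_\rho\Pi_J$ has at most $J$ nonzero weights, each monotone in $\rho$ with values in $[0,1]$. Hence $O(J^{m+1})$ values of $\rho$ approximate the whole family within $J^{-m}$ in operator norm. Rounding $\rho$ to this set changes the sample covariance by at most $2J^{-m}n^{-1}\sum_i\|U\mathbf Z_i\|^2$ in Hilbert–Schmidt norm, which is negligible. The rounded procedure has $B=O(\log J)$. In the regime of Theorem 1, no selection rule therefore has maximum risk below $\{1-o(1)\}r(K)$.

### 3.2. Efficiency of the spline

Lemma 5 below applies to $S_\rho$ with $\kappa=\sqrt\rho/2$ and $\kappa'=\rho$. Put

$$c_m'=2^{-1/m}\int_0^\infty(1+x^{2m})^{-4}\,dx .$$

Define $K'$ by (3) with $c_m'$ in place of $c_m$, and take $\rho=4(\pi K')^{-2m}$. Then $\sum_k(1+\rho\omega_k^2)^{-4}\sim c_m'K'$. When $J\to\infty$ and $nr(K)\to\infty$, the lemma bounds the maximum risk by

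$$\{1+o(1)\}\,r(K')=\{1+o(1)\}\,(c_m'/c_m)^{2m/(2m+1)}\,r(K).$$

For $m=2$ we have $c_2=128/315$ and $c_2'=77\pi/512$. The factor multiplying $r(K)$ is less than 1.13, 1.11 and 1.09 for $m=2,3,4$, respectively. Replacing the spline can thus gain little, whereas subtracting the noise covariance gains a power of $J$ when $n$ is large.

## 4. Proofs

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 4.1. Proof of Theorem 1

**Lemma 4.** *Uniformly over $\mathcal P$, we have $E\|U\mathbf Z_1\|^4\le C$ and*

$$\|E\tilde T_U-\epsilon^2\Pi_J-T\|_{\mathcal H}+\|\Pi_JT\Pi_J-T\|_{\mathcal H}\le CJ^{-m}.$$

**Proof.** Let $x\in W^m_{2,\mathrm{per}}$ have grid values $\mathbf x$ and complex Fourier coefficients $x_l$. For $|l|\le D/2$, the $l$th coefficient of $U\mathbf x$ is $\sum_s(-1)^sx_{l+sJ}$. The indices $l+sJ$ are distinct, and $\sum_{s\ne0}|l+sJ|^{-2m}\le CJ^{-2m}$. The Cauchy–Schwarz inequality gives

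$$\|U\mathbf x-\Pi_Jx\|+\|\Pi_Jx-x\|\le CJ^{-m}\|x^{(m)}\|.$$

The measurement errors contribute to $U\mathbf Z_1$ an independent Gaussian element with covariance $\epsilon^2\Pi_J$, whose trace is at most $\sigma^2$. The claims follow on taking expectations. $\square$

**Lemma 5.** *Let $S\phi_k=w_k\phi_k$, where $0\le w_k\le1$ and $1-w_k\le\min(\kappa\omega_k,\kappa'\omega_k^2)$ for all $k\ge0$. For $\Psi=SU$ and every law in $\mathcal P$, we have $E\|\tilde T_\Psi-E\tilde T_\Psi\|^2_{\mathcal H}\le C/n$ and*

$$\|E\tilde T_\Psi-T\|_{\mathcal H}\le\Big\{(\sqrt2\,ab\kappa+3b^2\kappa')^2+\epsilon^4\sum_kw_k^4\Big\}^{1/2}+CJ^{-m}.$$

**Proof.** The variance is at most $n^{-1}E\|U\mathbf Z_1\|^4$. By Lemma 4, the bias is within $CJ^{-m}$ of $(STS-T)+\epsilon^2S^2\Pi_J$. The inner product of these two terms is

$$\epsilon^2\sum_{k\le D}w_k^2(w_k^2-1)\langle\phi_k,T\phi_k\rangle\le0,$$

so it remains to bound $STS-T$. For $\check x=x-Sx$, we have $\|\check x\|\le\kappa\|x^{(m)}\|$ and $\|\check x\|^2\le\langle\check x,x\rangle\le\kappa'\|x^{(m)}\|^2$. Hence

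$$\begin{aligned}\|Sx\otimes Sx-x\otimes x\|_{\mathcal H}&\le\{2\|\check x\|^2\|x\|^2+2\langle\check x,x\rangle^2\}^{1/2}+\|\check x\|^2\\&\le\sqrt2\,\kappa\|x\|\,\|x^{(m)}\|+3\kappa'\|x^{(m)}\|^2 .\end{aligned}$$

Put $x=X$ and take expectations. $\square$

Below, $\eta$ denotes a uniformly distributed random sign.

**Lemma 6.** *Every estimator of $T$ based on $\mathbf Z$ has maximum risk at least $c(n^{-1}+J^{-2m})$ over $\mathcal P$.*

**Proof.** Let $X=\eta a\phi_0$ with probability $p$, and $X=0$ otherwise. For $p=1/2+1/(4\sqrt n)$ and $p=1/2$, the laws of $\mathbf Z$ have Kullback–Leibler divergence at most $1/4$, while the covariance operators are $a^2/(4\sqrt n)$ apart. The two-point method [13, Chapter 2] gives the bound $c/n$.

Next, the two processes $\eta\{a/2\pm cJ^{-m}\sin(2\pi Jt)\}$ belong to $\mathcal P$ for small $c$. They agree on the grid, and the distance between their covariance operators has order $J^{-m}$. $\square$

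We now construct the least favorable family, in a form that also serves for Theorem 2. Let $J\to\infty$, possibly along a subsequence, and let $L=L_J$ satisfy $K\le L\le J/2$. Fix $0<\alpha<1/2$; constants may now depend on $\alpha$. Put

$$\delta=L^{-m},\qquad\mathcal K=\{k:\alpha L\le k\le(1-\alpha)L\},\qquad\bar\epsilon^{\,4}=\frac{4ma^2b^2}{c_mL(\pi L)^{2m}}.$$

Since $L\ge K$ and $m\ge2$,

$$\bar\epsilon\le\epsilon,\qquad L\bar\epsilon^{\,4}\asymp\delta^2,\qquad J^{-m}\le\delta=O(\epsilon^{8/5}).\tag{6}$$

For $k\in\mathcal K$ define

$$w_k=1-(k/L)^m,\qquad\tau_k^2=\frac{\bar\epsilon^{\,4}w_k^3}{a^2(1-w_k)},\qquad\tau=\operatorname{diag}(\tau_k).$$

Integration by parts gives $\int_0^1x^m(1-x^m)^3dx=c_m/(4m)$. Riemann sums then show that

$$\lim\sum_{k\in\mathcal K}\omega_k^2\tau_k^2<b^2,\qquad\bar\epsilon^{\,4}\sum_{k\in\mathcal K}(2w_k^3-w_k^4)\sim q_\alpha\,r(L),\tag{7}$$

where $q_\alpha\to1$ as $\alpha\to0$.

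Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathcal K}$, and let $\mathcal E=\{g:\sum_k\omega_k^2\tau_k^2g_k^2\le b^2\}$. By (7) and Chebyshev's inequality, $\gamma(\mathcal E)\to1$. On $\mathcal E$ we have $|\tau g|\le b(\pi\alpha L)^{-m}$. Put $a_J^2=a^2-b^2(\pi\alpha L)^{-2m}$. For $\theta\in\mathbb R^{\mathcal K}$, let $P_\theta$, $E_\theta$ and $T_\theta$ refer to the process

$$X=\eta\Big(a_J\phi_0+\sum_{k\in\mathcal K}\theta_k\phi_k\Big).$$

This law belongs to $\mathcal P$ whenever $\theta=\tau g$ with $g\in\mathcal E$.

Given a smoother $\Psi$, write

$$u=\langle\Psi(\mathbf Z_1),\phi_0\rangle,\qquad v=(\langle\Psi(\mathbf Z_1),\phi_k\rangle)_{k\in\mathcal K},\qquad\Xi=u^2+|v|^2,$$

$$F_\theta=E_\theta(uv),\qquad V_\theta=E_\theta(vv^T),\qquad\ell(g)=2|F_{\tau g}-a\tau g|^2+\|V_{\tau g}\|_{\mathcal H}^2 .$$

The corresponding blocks of $T_\theta$ are $a_J^2$, $a_J\theta$ and $\theta\theta^T$. Consequently, if $g\in\mathcal E$ and a distribution $Q$ of $\mathbf Z_1$ satisfies $\|E_Q(\Psi\otimes\Psi)-T_{\tau g}\|_{\mathcal H}\le\Delta=O(\delta)$, then

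$$E_Qu^2\le a^2+O(\delta),\qquad2|E_Q(uv)-a\tau g|^2+\|E_Q(vv^T)\|_{\mathcal H}^2\le\Delta^2+O(\delta^3).\tag{8}$$

The next lemma is the main step. It combines a Gaussian prior, as in [10], with an argument of Cramér–Rao type under the measure weighted by $u^2$.

**Lemma 7.** *Suppose that, for a fixed $A$,*

$$E_{\epsilon h}\Xi\le J^A(1+|h|^4)\quad\text{for all }h\in\mathbb R^{\mathcal K}.\tag{9}$$

*Let $\mathcal G\subset\mathcal E$ be measurable, with $-\log\gamma(\mathcal G)=o(L)$ and $\sup_{g\in\mathcal G}E_{\tau g}u^2\le a^2+o(1)$. Then*

$$\sup_{g\in\mathcal G}\ell(g)\ge\{q_\alpha-o(1)\}\,r(L).$$

**Proof.** We may assume that $\sup_{\mathcal G}\ell=O(\delta^2)$. Put $y=\eta\epsilon^{-1}(\langle\mathbf Z_1,\phi_k\rangle_J)_{k\in\mathcal K}$. The likelihood ratio of $(\eta,\mathbf Z_1)$ under $P_{\epsilon h}$ relative to $P_0$ is

$$\Lambda_h=\exp(h^Ty-|h|^2/2).$$

*Step 1: linearization.* Let $R=\log J$ and let $\mathbf e$ be a unit vector. Applying (9) with $h=\pm R\mathbf e$ gives

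$$E_0\big[\Xi\exp|\mathbf e^Ty|;\ |\mathbf e^Ty|>R\big]\le2J^A(1+R^4)\exp(R-R^2/2)=:\zeta,$$

and $\zeta$ is smaller than every power of $1/J$.

Fix $g\in\mathcal G$, put $h=\tau g/\epsilon$, and take $\mathbf e$ parallel to $h$. By (6), $|h|=O(\delta/\epsilon)=O(\epsilon^{3/5})$. On $\{|\mathbf e^Ty|\le R\}$ we therefore have

$$\Lambda_h=1+o(1),\qquad|\Lambda_h-1-h^Ty|\le CR^2|h|^2 .$$

On the complement, each of $1$, $\Lambda_h$ and $|h^Ty|$ is at most $\exp|\mathbf e^Ty|$. The Hilbert–Schmidt norm is monotone on nonnegative definite matrices, so

$$E_0u^2\le a^2+o(1),\qquad\|V_0\|_{\mathcal H}\le\{1+o(1)\}\|V_{\tau g}\|_{\mathcal H}+\zeta=O(\delta).$$

By the Cauchy–Schwarz inequality in each direction,

$$|F_{\tau g}-F_0-E_0(uvy^T)h|\le CR^2|h|^2(E_0u^2)^{1/2}\|V_0\|_{\rm op}^{1/2}+3\zeta=o(\delta),$$

because $\delta^{3/2}\epsilon^{-2}=O(\epsilon^{2/5})$. With $d(g)=a\tau g-F_0-\epsilon^{-1}E_0(uvy^T)\tau g$, we obtain, uniformly on $\mathcal G$,

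$$\ell(g)\ge2|d(g)|^2+\|V_0\|_{\mathcal H}^2-o(\delta^2).\tag{10}$$

*Step 2: the noise weighted by $u^2$.* We claim that, uniformly over square matrices $G$ with $\|G\|_{\rm op}\le1$,

$$E_0(u^2|Gy|^2)\le a^2\|G\|_{\mathcal H}^2+o(L).\tag{11}$$

Let $t=L^{-1/2}$ and $\Gamma=tG^TG$. The average of $\Lambda_h$ over $h\sim N(0,\Gamma)$ is

$$\det(I+\Gamma)^{-1/2}\exp\{y^T\Gamma(I+\Gamma)^{-1}y/2\}\ge\exp\Big\{\frac{t|Gy|^2}{2(1+t)}-\frac t2\|G\|^2_{\mathcal H}\Big\}.$$

The average of $|h|^4$ is at most $3L^2$. By (9), the $E_0$-expectation of $u^2$ times the right side is thus at most $J^{A+2}$. Let $q=E_0u^2$, which we may assume positive. Jensen's inequality under the probability measure $q^{-1}u^2\,dP_0$ yields

$$E_0(u^2|Gy|^2)\le(1+t)\big\{q\|G\|^2_{\mathcal H}+2t^{-1}q\log(J^{A+2}/q)\big\}.$$

This proves (11), since $q\le a^2+o(1)$, $\|G\|_{\mathcal H}^2\le L$ and $\sqrt L\log J=o(L)$.

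*Step 3: the prior restricted to $\mathcal G$.* Let $\nu=\gamma(\cdot\mid\mathcal G)$ have mean $\bar g$ and covariance $\Sigma$, with eigenvalues $s_j>0$. The Gaussian law maximizes entropy for a given covariance, so

$$\tfrac12\sum_j(s_j-1-\log s_j)\le\mathrm{KL}(\nu,\gamma)=-\log\gamma(\mathcal G)=o(L).$$

Hence all but $o(L)$ of the $s_j$ are at least $1-o(1)$. Let $\Pi$ be the spectral projection for those eigenvalues, and put $\tilde g=\Pi\Sigma^{-1}(g-\bar g)$. Then

$$E_\nu\tilde g=0,\quad E_\nu(\tilde gg^T)=\Pi,\quad E_\nu(\tilde g\tilde g^T)\preceq\{1+o(1)\}I,\quad\operatorname{rank}(I-\Pi)=o(L).\tag{12}$$

*Step 4: completing squares.* Let $H=\operatorname{diag}\{2a\tau_k(1-w_k)\}$ and $N=\operatorname{diag}(\bar\epsilon^{\,2}w_k^2)$. All diagonal entries of $\tau$, $H$ and $N$ have order $\bar\epsilon^{\,2}$. We have

$$2|d(g)|^2\ge2d(g)^TH\tilde g-\tfrac12|H\tilde g|^2,\qquad\|V_0\|_{\mathcal H}^2\ge2E_0(v^TNv)-\operatorname{tr}N^2 .$$

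Averaging (10) over $\nu$ and using (12),

$$\sup_{\mathcal G}\ell\ge2a\operatorname{tr}(H\Pi\tau)-\tfrac12\operatorname{tr}H^2-\operatorname{tr}N^2+E_0\big(2v^TNv-2\epsilon^{-1}u\,v^TH\Pi\tau y\big)-o(\delta^2).$$

Minimize the integrand over $v$ and use $\bar\epsilon\le\epsilon$. The expectation is then at least

$$-\frac1{2\bar\epsilon^{\,2}}E_0\big(u^2|N^{-1/2}H\Pi\tau y|^2\big)\ge-\frac{a^2}{2\bar\epsilon^{\,2}}\|N^{-1/2}H\Pi\tau\|_{\mathcal H}^2-o(\delta^2).$$

Here we applied (11), after rescaling, to a matrix of operator norm $O(\bar\epsilon^{\,3})$. By the rank bound in (12), replacing $\Pi$ by $I$ changes each term by $o(L\bar\epsilon^{\,4})=o(\delta^2)$.

All matrices are now diagonal. Since $a^2\tau_k^2(1-w_k)=\bar\epsilon^{\,4}w_k^3$, coordinate $k$ contributes

$$\bar\epsilon^{\,4}\{4w_k^3-2w_k^3(1-w_k)-w_k^4-2w_k^4\}=\bar\epsilon^{\,4}(2w_k^3-w_k^4).$$

The result follows from (7). $\square$

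**Proof of Theorem 1.** The weights (4) satisfy the conditions of Lemma 5 with $\kappa=(\pi K)^{-m}$ and $\kappa'=\kappa(\pi\sqrt K)^{-m}$. By (3),

$$\epsilon^4\sum_kw_k^4\sim\epsilon^4c_mK=4ma^2b^2\kappa^2.$$

Since $J^{-m}=o(\kappa)$, the maximum risk is at most $\{1+o(1)\}r(K)+C/n$. For bounded $J$ it is bounded.

For the lower bound take $L=K$, and let $\Psi$ have finite maximum risk. Since $\|\tilde T_\Psi\|_{\mathcal H}\ge n^{-1}\|\Psi(\mathbf Z_1)\|^2$, the operator $E\tilde T_\Psi$ exists for each law in $\mathcal P$. It does not depend on $n$. The maximum risk is at least

$$\Delta^2:=\sup_{\mathcal P}\|E\tilde T_\Psi-T\|^2_{\mathcal H},$$

and we may assume that $\Delta^2\le r(K)\le1$.

To verify (9), let $X$ follow $P_{\epsilon h}$ with probability $p=cJ^{-4m}(1+|h|^4)^{-1}$, and let $X=0$ otherwise. For small $c$ this law is in $\mathcal P$. Under it,

$$p\,E_{\epsilon h}\Xi\le\sum_{k\in\mathcal K\cup\{0\}}\langle\phi_k,(E\tilde T_\Psi)\phi_k\rangle\le J(a^2+1).$$

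Thus (9) holds with $A=4m+2$ for large $J$. By (8) and Lemma 7 with $\mathcal G=\mathcal E$, we get $\Delta^2\ge\{q_\alpha-o(1)\}r(K)$. Letting $\alpha\to0$,

$$\Delta^2\ge\{1-o(1)\}\,r(K).\tag{13}$$

Lemma 6 supplies the term $n^{-1}$ and covers bounded $J$. $\square$

For stable smoothers $\Psi_J$, the bound can also be realized by a law that does not change with $J$. Let $0<\delta_J^2=o(r(K))$, and choose laws $P^{(J)}\in\mathcal P$ that nearly attain the supremum in (13). Let $\mathcal B_J(P)$ be the bias of $\tilde T_{\Psi_J}$ under $P$. The maps $(p_j)\mapsto\delta_J^{-1}\sum_jp_j\mathcal B_J(P^{(j)})$ are bounded on $\ell^1$, with norms tending to infinity. By the uniform boundedness principle they are unbounded at some $(p_j)$, and hence at its positive or negative part. Normalizing that part gives one mixture $P\in\mathcal P$ with $\limsup_J\|\mathcal B_J(P)\|_{\mathcal H}/\delta_J=\infty$.

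### 4.2. Proof of Theorem 2

The next lemma applies even to a selection rule that knows $T$. The passage from a sample event to the conditional law of one observation follows Csiszár [5].

**Lemma 8.** *Let $J\to\infty$, $K\le L\le J/2$, $B=o(L)$ and $n\ge L^{m+1}$. For any lists of at most $2^B$ stable smoothers and any fixed $0<\beta<1$,*

$$\inf_{P\in\mathcal P}P\Big(\min_s\|\tilde T_{\Psi_s}-T\|_{\mathcal H}^2\le\beta r(L)\Big)\to0 .$$

**Proof.** Suppose that the infimum is at least $p>0$ along a subsequence, and choose $\alpha$ with $q_\alpha>\beta$. By the union bound and the pigeonhole principle, there are a member $\Psi$ of the list and a set $\mathcal G\subset\mathcal E$, with $\gamma(\mathcal G)\ge2^{-B-1}$, such that

$$\Omega_g=\{\|\tilde T_\Psi-T_{\tau g}\|^2_{\mathcal H}\le\beta r(L)\}$$

has $P_{\tau g}$-probability at least $p2^{-B}$ for each $g\in\mathcal G$.

Fix such a $g$; all bounds below are uniform in it. Let $P$ be the law of $\mathbf Z_1$ and let $Q$ be its law given $\Omega_g$. By symmetry, $E_Q(\Psi\otimes\Psi)=E(\tilde T_\Psi\mid\Omega_g)$. By convexity, (8) therefore holds with $\Delta^2=\beta r(L)$. We shall transfer this bound from $Q$ to $P$.

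Clearly $dQ/dP\le2^B/p$. Relative entropy with respect to a product measure is superadditive, and it dominates the squared Hellinger distance. Hence

$$\chi:=\int(\sqrt{dQ}-\sqrt{dP})^2\le\mathrm{KL}(Q,P)\le n^{-1}\log(2^B/p)=o(\delta).$$

Let $\mathcal A=\{|\mathbf Z_1|_J\le a+2\sigma\}$. A chi-squared tail bound gives $P(\mathcal A^c)\le e^{-cJ}$. By stability, the Cauchy–Schwarz inequality and $B=o(J)$, both $E_P(\Xi;\mathcal A^c)$ and $E_Q(\Xi;\mathcal A^c)$ are at most $Ce^{-cJ}$. On $\mathcal A$ we have $\Xi\le C$. Thus, for each unit vector $\mathbf e$,

$$E_P\{(\mathbf e^Tv)^2;\mathcal A\}\le2E_Q(\mathbf e^Tv)^2+C\chi=O(\delta).$$

Let $\varphi$ be either $1_{\mathcal A}\,u\,\mathbf e^Tv$ or $1_{\mathcal A}\,v^TGv$ with $\|G\|_{\mathcal H}\le1$. Then $\varphi^2$ is at most $C1_{\mathcal A}(\mathbf e^Tv)^2$ or $C1_{\mathcal A}|Gv|^2$, respectively. Its mean is therefore $O(\delta)$ under both $P$ and $Q$, and

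$$|E_P\varphi-E_Q\varphi|^2\le2\chi\,(E_P\varphi^2+E_Q\varphi^2)=o(\delta^2).$$

For $\varphi=1_{\mathcal A}u^2$, the same inequality bounds the difference by $o(1)$. Taking suprema over $\mathbf e$ and $G$, we conclude that

$$E_{\tau g}u^2\le a^2+o(1),\qquad\ell(g)\le\{\beta+o(1)\}\,r(L)\quad\text{on }\mathcal G.$$

Stability gives $E_{\epsilon h}\Xi\le C(1+|h|^2)$, and hence (9). This contradicts Lemma 7. $\square$

**Lemma 9.** *The set of covariance operators of laws in $\mathcal P$ contains a $C(1+B)^{-m}$-net for $\|\cdot\|_{\mathcal H}$ with at most $2^B$ elements.*

**Proof.** Group the $\phi_k$ into blocks $2^i\le k+1<2^{i+1}$, $i\ge0$, and let $T_{ij}$ be the corresponding $2^i\times2^j$ blocks of $T$. The numbers $b_i=4^{mi}\operatorname{tr}T_{ii}$ have sum at most $C$. By the Cauchy–Schwarz inequality, $T_{ij}$ has nuclear norm at most $2^{-m(i+j)}(b_ib_j)^{1/2}$. Fix an integer $q\ge0$. Discarding all blocks with $i+j>q$ costs at most $C2^{-mq}$.

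By symmetry it remains to treat $i\le j$ with $d=q-i-j\ge0$. Divide $T_{ij}$ by $C2^{-m(i+j)}$, so that its nuclear norm is at most 1. Put

$$t=2^{-md-(i+d)/4},\qquad p=\min(2^i,\lceil t^{-2}\rceil).$$

Truncating the singular value decomposition at rank $p$ costs at most $t$. The truncated matrix is $M_1M_2^T$, where both factors have $p$ columns, $\|M_1\|_{\rm op}\le1$ and $\|M_2\|_{\mathcal H}\le1$. The unit ball of a $k$-dimensional normed space has a $t$-net of size at most $(3/t)^k$. Applying this to the two factors gives a $3t$-net for the rescaled block, of log-cardinality at most

$$2^{j+1}p\log(3/t)\le C2^{q-d}\min\{1,2^{(2m+1/2)d-i/2}\}(1+i+d).$$

The sum over $i$ is at most $C2^{q-d}(1+d)^2$, and the further sum over $d$ is at most $C2^q$. On the original scale the errors are at most $C2^{-mq}2^{-(i+d)/4}$, and their squares sum to at most $C4^{-mq}$.

Take the largest $q$ with $C2^q\le B\log2$, or a single point if there is no such $q$. Moving the net into the set at most doubles its radius. $\square$

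**Proof of Theorem 2.** Let $\hat T=\tilde T_U-\epsilon^2\Pi_J$. By Lemma 4,

$$E\|\hat T-T\|^2_{\mathcal H}\le C(n^{-1}+J^{-2m}).\tag{14}$$

With Lemma 6, this proves the last assertion of the theorem.

For the upper bound on $\mathcal R_B$ when $B\le K$, use the stable smoother (4). When $B>K$, multiply each element of the net in Lemma 9 on both sides by $\Pi_J$, and call the results $T_s$. Define

$$G_s=\{T_s(T_s+\epsilon^2I)^{-1}\}^{1/2},\qquad\Psi_s=G_sU,\qquad\hat s=\arg\min_s\|\hat T-T_s\|_{\mathcal H}.$$

Taking the square root of the Bayes shrinkage factor in order to match second moments is the idea of constrained Bayes estimation; see Louis [9] and Ghosh [6]. Since $\|G_s\|_{\rm op}\le1$, these smoothers are stable. Moreover,

$$\tilde T_{\Psi_s}=G_s(\hat T+\epsilon^2\Pi_J)G_s=T_s+G_s(\hat T-T_s)G_s .$$

It follows that

$$\|\tilde T_{\Psi_{\hat s}}-T\|_{\mathcal H}\le3\|\hat T-T\|_{\mathcal H}+2\min_s\|T_s-T\|_{\mathcal H}.$$

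By (14) and Lemmas 4 and 9, the risk is at most $C(n^{-1}+J^{-2m}+B^{-2m})$.

Suppose that the lower bound on the order fails along a sequence of triples $(n,J,B)$. By Lemma 6, this forces

$$n^{-1}+J^{-2m}+\mathcal R_B(n,J)=o\{(B+K)^{-2m}\},$$

and in particular $J\to\infty$. Choose $L$ with $L/(B+K)\to\infty$ so slowly that the left side is still $o(L^{-2m})$. Lemma 8 then applies and gives $\mathcal R_B(n,J)\ge r(L)/4$ eventually, a contradiction.

Finally, in the regime of the exact constant, Lemma 8 with $L=K$ gives $\mathcal R_B(n,J)\ge\{1-o(1)\}r(K)$. The smoother (4) attains this value. $\square$

### 4.3. Proof of Theorem 3

(i) Write $\hat f=\hat f_{\lambda,U}$, $g=\hat f-f$ and $d_i=\langle X_i-U\mathbf Z_i,f\rangle$. The proof of Lemma 4 gives $Ed_i^2\le C/J$. Comparing (5) at $\hat f$ and at $f$,

$$\begin{aligned}\langle g,\tilde T_Ug\rangle+\lambda\|\hat f\|_m^2&\le\lambda+\frac2n\sum_i(e_i+d_i)\langle U\mathbf Z_i,g\rangle\\&\le\lambda+\frac\lambda4\|g\|^2+\frac4\lambda\Big\|\frac1n\sum_ie_iU\mathbf Z_i\Big\|^2+\frac12\langle g,\tilde T_Ug\rangle+\frac2n\sum_id_i^2 .\end{aligned}$$

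We have $\|g\|^2\le2\|\hat f\|_m^2+2$ and $(n\lambda)^{-1}+J^{-1}\le\lambda$. Taking expectations gives $E\langle g,\tilde T_Ug\rangle\le C\lambda$ and $E\|g\|^2\le C$. By (14), $\|\tilde T_U-T\|_{\rm op}=O_p(n^{-1/2}+J^{-1})$, and this norm is a function of $\mathbf Z$. The claim follows from

$$\|g\|_T^2\le\langle g,\tilde T_Ug\rangle+\|\tilde T_U-T\|_{\rm op}\|g\|^2 .$$

(ii) Write $\hat f=\hat f_{\lambda,\Psi}$, $l=\log(e+1/\lambda)$ and $h=c_1l^{-1/2}$, where $c_1$ is a small constant. For $0\le t\le1$, let $P_t$ now denote the law under which $X=\eta\epsilon h\phi_0$ with probability $t$, and $X=0$ otherwise. These laws are in $\mathcal P$.

With $y=\epsilon^{-1}\langle\mathbf Z_1,\phi_0\rangle_J$, the density of $\mathbf Z_1$ under $P_1$ relative to $P_0$ is $e^{-h^2/2}\cosh(hy)$. It is at most 2 when $|y|\le1/h$. By stability and the Cauchy–Schwarz inequality, for small $c_1$,

$$E_1\{\|\Psi(\mathbf Z_1)\|^2;\ |y|>1/h\}\le C\exp\{-1/(16h^2)\}\le e^{-l}\le\lambda.\tag{15}$$

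Work in the Hilbert space $(W^m_{2,\mathrm{per}},\|\cdot\|_m)$. Let $\psi_i$ represent the functional $g\mapsto\langle\Psi(\mathbf Z_i),g\rangle$, so that $\|\psi_i\|_m\le\|\Psi(\mathbf Z_i)\|$. Put

$$A_t=E_t(\psi_1\otimes\psi_1)+\lambda I=(1-t)A_0+tA_1 .$$

By (15) and the bound on the density, $0\preceq A_1\preceq2A_0$. Hence $\Gamma=I-A_0^{-1/2}A_1A_0^{-1/2}$ has norm at most 1. Since $E_0(Y_1\psi_1)=0$, the minimizer of the expectation of (5) under $P_t$, for $t<1$, is

$$f_t=tA_t^{-1}E_1(Y_1\psi_1)=\sum_{k\ge0}t^{k+1}A_0^{-1/2}\Gamma^kA_0^{-1/2}E_1(Y_1\psi_1).$$

Thus $\beta(t)=\langle f_t,\phi_0\rangle$ vanishes at 0, and its Taylor coefficients are bounded by $C/\lambda\le Ce^l$. There is consequently a polynomial $q$ of degree at most $d=\lceil Cl\rceil$ with $q(0)=1$ and $|q-(1-\beta)|\le1/8$ on $[0,1/2]$.

Let $M=\max_{[0,1/2]}|q|\ge1$. Markov's inequality for polynomials states that $|q'|\le4d^2M$ on this interval. Put $t_0=1/(8d^2)$. If $|1-\beta|\le1/4$ throughout $[t_0,1/2]$, then $M\le3/8+M/2$, which is impossible. We can therefore fix $t\in[t_0,1/2]$ with $|1-\beta(t)|>1/4$.

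It remains to compare $\hat f$ with $f_t$ under $P_t$. Let $R_i=Y_i-\langle\Psi(\mathbf Z_i),f_t\rangle$. The normal equations give $E(R_1\psi_1)=\lambda f_t$ and

$$\hat f-f_t=\Big(\frac1n\sum_i\psi_i\otimes\psi_i+\lambda I\Big)^{-1}\frac1n\sum_i\{R_i\psi_i-E(R_1\psi_1)\}.$$

Comparing $f_t$ with 0 in the expected criterion shows that $ER_1^2+\lambda\|f_t\|_m^2\le EY_1^2\le C$. For a large constant $C_1$, the event $\{|\mathbf Z_1|_J^2>C_1l\}$ has probability at most $e^{-2l}$. By stability, $\|\psi_1\|_m^2\le Cl$ off this event, and $E(R_1^4\|\psi_1\|_m^4)\le Ce^{2l}$. Splitting the expectation accordingly gives $E(R_1^2\|\psi_1\|_m^2)\le Cl$. Hence

$$E\|\hat f-f_t\|_m^2\le\frac{Cl}{n\lambda^2}\le\frac C{\log n}.$$

With probability at least $1-C/\log n$, we thus have $E(\|\hat f-f_t\|_m^2\mid\mathbf Z)\le1/64$. On that event, since $T=t\epsilon^2h^2\,\phi_0\otimes\phi_0$,

$$E\big(\|\hat f-\phi_0\|_T^2\mid\mathbf Z\big)\ge t\epsilon^2h^2\Big\{\frac{(1-\beta(t))^2}2-\frac1{64}\Big\}\ge\frac{t_0\epsilon^2h^2}{64}\ge\frac c{Jl^3}.\qquad\square$$
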